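\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cHK}{{\mathcal{H}_K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{A short free-energy proof of dimension-free rates\\
for Langevin dynamics in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

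\begin{abstract}
Muzellec, Sato, Massias and Suzuki proved that gradient Langevin dynamics (GLD)
and its stochastic version (SGLD) approximately minimize a non-convex loss with
an RKHS penalty, at a rate that does not involve the dimension. We give a short
proof of their two main theorems. The iterates are compared with a linear
diffusion that receives the same gradients and the same noise, and the free
energy of this diffusion obeys one differential inequality. Beyond
finite-dimensional It\^o calculus, we use only the Bakry--\'Emery criterion and
the Holley--Stroock lemma. The argument also gives more: the bounds hold in
expectation, need no condition on higher derivatives, and contain no mini-batch
term.
\end{abstract}

\section*{Introduction}

Gradient descent on a non-convex function can stop at a poor stationary point.
Adding Gaussian noise to each step, as in GLD and SGLD \citep{WT11}, lets the
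iterates escape, and their law then approaches a Gibbs measure that favors low
values of the objective. In $\mathbb{R}^d$, \citet{RRT17} and \citet{XCZG18}
turned this principle into non-asymptotic guarantees. Their bounds deteriorate
exponentially with $d$.

\citet{MSMS20} showed that the dimension disappears when the objective is
penalized by the norm of a reproducing kernel Hilbert space (RKHS). Their proof,
the only one we know of, passes through the invariant law of the discrete chain.
It first establishes geometric ergodicity, by a minorization condition obtained
from Gaussian bridges and Girsanov's theorem. It then compares the discrete and
continuous invariant laws through a Poisson equation and Malliavin calculus,
following \citet{B14} and \citet{BK17}. Finally, it localizes the Gibbs measure
by small ball estimates and the Gaussian correlation inequality. SGLD needs a
further argument based on transport inequalities.

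In this paper we show that none of these steps is needed. Our contributions are
the following.
\begin{itemize}
\item We prove both main theorems of \citet{MSMS20} by a single argument, which
treats their two dissipativity conditions together. No invariant law of the
discrete chain appears, and the discretization error is that of a scalar linear
equation.
\item We drop their two assumptions on the second and third derivatives of the
loss, and we bound the expected excess loss instead of a tail probability.
\item We improve the step size error from $\eta^{1/2-\kappa}$ to $\eta^{1/2}$
and the Galerkin error from $\mu_{N+1}^{1/2-\kappa}$ to $\mu_{N+1}$. The SGLD
bound is uniform in time for every batch size.
\end{itemize}

\section{Notation and Framework}

\subsection{Notation and background on RKHS}

Let $\cH$ be a real Hilbert space with orthonormal basis $(f_k)_{k\ge0}$, and
write $x^{(k)}=\scal{x}{f_k}$. The $f_k$ are the eigenfunctions of a kernel $K$,
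with eigenvalues $\mu_0\ge\mu_1\ge\dots>0$. (Kernels of finite rank are covered
in Appendix~\ref{app:main}.) The RKHS $\cHK$ consists of the $x\in\cH$ for which
$\norm{x}_\cHK^2=\sum_k (x^{(k)})^2/\mu_k$ is finite. For a fixed $\lambda>0$,
set
\[
a_k=\lambda/\mu_k,\qquad a=a_0,\qquad Af_k=a_kf_k .
\]
Thus $A$ is positive; it is the operator written $-A$ by \citet{MSMS20}. Let
$P_N$ be the orthogonal projection onto $\cH_N=\mathrm{Span}\{f_0,\dots,f_N\}$.

\subsection{Algorithms: GLD and SGLD}

The objective is
\[
\cL(x)=L(x)+\tfrac{\lambda}{2}\norm{x}_\cHK^2 ,
\]
where the loss $L:\cH\to\mathbb{R}$ need not be convex. We assume that $L$ has a
minimizer $x^*$, and denote a minimizer of $\cL$ by $\tilde x$. Given a step
size $\eta>0$ and an inverse temperature $\beta>0$, let $S=(\Id+\eta A)^{-1}$.
GLD is the semi-implicit scheme
\begin{equation}\label{eq:gld}
X_0=x_0,\qquad
X_{n+1}=S\bigl(X_n-\eta\nabla L(X_n)+\sqrt{2\eta/\beta}\,\varepsilon_n\bigr),
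\end{equation}
where the coordinates $\varepsilon_n^{(k)}$ are independent standard Gaussian
variables.

Let $L_N$ be the restriction of $L$ to $\cH_N$, so that
$\nabla L_N=P_N\nabla L$. The finite-dimensional algorithms have the form
\begin{equation}\label{eq:sgld}
Y_0^N=P_Nx_0,\qquad
Y^N_{n+1}=S\bigl(Y^N_n-\eta\nabla L_N(Y^N_n)-\eta\zeta_n
+\sqrt{2\eta/\beta}\,P_N\varepsilon_n\bigr).
\end{equation}
\emph{Galerkin GLD} is the case $\zeta_n=0$. For \emph{SGLD}, the loss is an
average $L=n_{\rm tr}^{-1}\sum_{i=1}^{n_{\rm tr}}\ell_i$, and
\[
\zeta_n=\frac1{n_{\rm b}}\sum_{i\in I_n}P_N\nabla\ell_i(Y_n^N)-\nabla L_N(Y_n^N),
\]
where the batches $I_n$ are uniform subsets of size $n_{\rm b}$, independent of
each other and of the Gaussian noise.

\subsection{Assumptions}

Each assumption below is made, in the same or a stronger form, by
\citet{MSMS20}.

\begin{assumption}[Eigenvalue decay]\label{as:eig}
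There is $c_\mu>0$ such that $\mu_k\le c_\mu(k+1)^{-2}$ for all $k\ge0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla L$ is $M$-Lipschitz on $\cH$, with $M>0$.
\end{assumption}

\begin{assumption}\label{as:diss}
One of the following holds:
\begin{enumerate}
\item[(i)] $\lambda>M\mu_0$, that is, $a>M$ (strict dissipativity);
\item[(ii)] $\norm{\nabla L(x)}\le B$ for all $x$ (bounded gradients).
\end{enumerate}
\end{assumption}

\begin{assumption}[For SGLD only]\label{as:sgld}
Every $\ell_i$ satisfies Assumptions~\ref{as:smooth} and~\ref{as:diss}(ii), with
the same $M$ and $B$.
\end{assumption}

Under Assumption~\ref{as:sgld}, $L$ is in case (ii), and the $\zeta_n$ are
bounded martingale differences with $\E\norm{\zeta_n}^2\le B^2$.

In case (i), put $m=M$ and $B=\norm{\nabla L(0)}\le M\norm{x^*}$. In case (ii),
put $m=0$. Then in both cases
\begin{equation}\label{eq:growth}
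\norm{\nabla L(x)}\le B+m\norm{x},\qquad m<a .
\end{equation}
Throughout, $C$ is a constant that may change from line to line and depends only
on $\lambda,\mu_0,c_\mu,M,B$. It never depends on $\beta$, $\eta$, $n$, $N$ or
the batch size.

Assumption~\ref{as:eig} is used only through $\sum_k1/a_k\le C$ and two
comparisons with integrals:
\begin{align}
\tau:=\sum_{k\ge0}\min\{\eta,1/a_k\}
&\le\int_0^\infty\min\Bigl\{\eta,\frac{c_\mu}{\lambda u^2}\Bigr\}\dd u
=2\sqrt{c_\mu\eta/\lambda},\label{eq:tau}\\
\sum_{k\ge0}\log(1+M/a_k)
&\le\int_0^\infty\log\Bigl(1+\frac{c_\mu M}{\lambda u^2}\Bigr)\dd u
=\pi\sqrt{c_\mu M/\lambda}.\label{eq:logdet}
\end{align}

\section{Main Result}

The convergence rate is
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}
a-M&\text{in case (i)},\\[2pt]
\frac a2\exp(-\beta B^2/a)&\text{in case (ii)}.
\end{cases}
\end{equation}
Note that $0<\Lambda\le a$.

\begin{theorem}[GLD convergence rate]\label{thm:gld}
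Let Assumptions~\ref{as:eig}--\ref{as:diss} hold and $\norm{x_0}\le1$. For all
$\beta\ge1$, $\eta>0$ and $n\ge0$,
\[
\E L(X_n)-L(x^*)\le\Gamma_n:=
2\bigl(L(\tilde x)-L(x^*)\bigr)+\lambda\norm{\tilde x}_\cHK^2
+\frac{\pi}{\beta}\sqrt{\frac{c_\mu M}{\lambda}}
+C\Bigl(e^{-\Lambda\eta n}+\frac{\sqrt\eta}{\Lambda}\Bigr).
\]
\end{theorem}

\begin{theorem}[SGLD convergence rate]\label{thm:sgld}
Let Assumptions~\ref{as:eig} and~\ref{as:sgld} hold and $\norm{x_0}\le1$. For
all $\beta\ge1$, $\eta>0$, $n,N\ge0$ and every batch size,
\[
\E L(Y_n^N)-L(x^*)\le\Gamma_n+C\mu_{N+1}.
\]
The same bound holds for Galerkin GLD under
Assumptions~\ref{as:eig}--\ref{as:diss}.
\end{theorem}

Markov's inequality gives the original statements. Let $\hat c_\beta=1$ in case
(i) and $\hat c_\beta=\sqrt\beta$ in case (ii).

\begin{corollary}\label{cor:orig}
Let $\beta,\eta>0$, $\kappa\in(0,1/4)$ and $\delta\in(0,1)$. For any
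$\Lambda^*_\eta,\Lambda^*_0\in(0,\Lambda]$, set
\[
\Theta_n=L(\tilde x)-L(x^*)+e^{-\Lambda^*_\eta(\eta n-1)}
+\frac{\hat c_\beta}{\Lambda_0^*}\eta^{1/2-\kappa}
+\frac1\beta\Bigl(\sqrt{\frac{2M}{\lambda}}+1\Bigr)
+\lambda\Bigl(\frac{\norm{\tilde x}_\cHK}{\sqrt\beta}
+\norm{\tilde x}_\cHK^2\Bigr).
\]
Under the assumptions of Theorems~\ref{thm:gld} and~\ref{thm:sgld} respectively,
\begin{align*}
\bbP\bigl(L(X_n)-L(x^*)>\delta\bigr)&\le\frac{C}{\delta}\,\Theta_n,\\
\bbP\bigl(L(Y_n^N)-L(x^*)>\delta\bigr)&\le\frac{C}{\delta}
\Bigl(\Theta_n+\frac{\hat c_\beta}{\Lambda_0^*}\mu_{N+1}^{1/2-\kappa}\Bigr).
\end{align*}
\end{corollary}

The first inequality is Theorem~10 of \citet{MSMS20}. The second is their
Theorem~11 without its additional term $\sqrt{r_n}+\sqrt[4]{r_n}$, where
$r_n=n\beta\eta(n_{\rm tr}-n_{\rm b})/(n_{\rm b}(n_{\rm tr}-1))$ grows with $n$.
The explicit spectral gaps of their Proposition~14 are at most $\Lambda$ in both
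cases, so the corollary holds with their values of $\Lambda^*_\eta$ and
$\Lambda^*_0$. This comparison and the proofs of the three statements are in
Appendix~\ref{app:main}.

\paragraph{Proof scheme}
We fix $N$ and $\beta\ge1$, work in $\cH_N$ under the assumptions of
Theorem~\ref{thm:sgld}, and write $Y_n=Y_n^N$ for either algorithm.
Theorem~\ref{thm:gld} will follow by letting $N\to\infty$. On $\cH_N$, define
the Gaussian measure, the Gibbs measure and the free energy
\[
\nu=\mathcal N\bigl(0,(\beta A)^{-1}\bigr),\qquad
\dd\pi_N\propto e^{-\beta L}\dd\nu\propto e^{-\beta\cL}\dd x,\qquad
F(\rho)=\int L\,\dd\rho+\frac1\beta\KL(\rho\|\nu).
\]
Directly from these definitions,
\begin{equation}\label{eq:free}
\int L\,\dd\rho\le F(\rho),\qquad
F(\rho)-F(\pi_N)=\frac1\beta\KL(\rho\|\pi_N),\qquad
F(\pi_N)=-\frac1\beta\log\int e^{-\beta L}\dd\nu .
\end{equation}

One cannot simply follow $F$ along the algorithm. The operator $S$ damps the
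noise in high frequencies too strongly, and in infinite dimension the law of
$X_n$ is singular with respect to the Gibbs measure \citep[see][]{B22}. We
therefore follow $F$ along another process. Let $W$ be a standard Brownian
motion in $\cH_N$, independent of the batches, with
$W_{(n+1)\eta}-W_{n\eta}=\sqrt\eta\,P_N\varepsilon_n$. Put $b_n=\nabla L_N(Y_n)$
and define
\begin{equation}\label{eq:U}
\dd U_t=-\bigl(AU_t+b_{\lfloor t/\eta\rfloor}\bigr)\dd t
+\sqrt{2/\beta}\,\dd W_t,\qquad U_0\sim\nu,
\end{equation}
with $U_0$ independent of $W$ and of the batches. Let $\rho_t$ be the law of
$U_t$. The gradients in \eqref{eq:U} are evaluated at the iterates, not at
$U_t$. They therefore cancel in the difference $U_{n\eta}-Y_n$, and the
non-convexity of $L$ cannot drive the two processes apart.

Smoothness gives $L(x^*)\le L(u-\nabla L(u)/M)\le L(u)-\norm{\nabla L(u)}^2/(2M)$.
Hence, for all $x,u\in\cH$,
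\begin{align*}
L(x)-L(u)&\le\scal{\nabla L(u)}{x-u}+\tfrac M2\norm{x-u}^2\\
&\le\tfrac1{2M}\norm{\nabla L(u)}^2+M\norm{x-u}^2
\le L(u)-L(x^*)+M\norm{x-u}^2 .
\end{align*}
Taking $x=Y_n$ and $u=U_{n\eta}$, and using \eqref{eq:free}, we obtain the
decomposition
\begin{equation}\label{eq:decomp}
\E L(Y_n)-L(x^*)\le
M\,\E\norm{U_{n\eta}-Y_n}^2
+2\bigl[F(\rho_{n\eta})-F(\pi_N)\bigr]
+2\bigl[F(\pi_N)-L(x^*)\bigr].
\end{equation}
The next three sections bound these three terms. The distance between $U$ and
$Y$ always enters squared. This is why an elementary strong error of order
$\eta^{1/4}$ yields the rate $\eta^{1/2}$, with no weak error analysis.

\section{Bounding the First Term: Distance to the Linear Diffusion}

Up to the mini-batch noise and the initial condition, $Y$ is the implicit Euler
scheme for the linear equation \eqref{eq:U}. Its error can be estimated one
coordinate at a time.

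\begin{proposition}\label{prop:track}
For all $n\ge0$ and $t\in[n\eta,(n+1)\eta]$, with $\tau$ as in \eqref{eq:tau},
\[
\E\norm{U_t-Y_n}^2\le C\bigl(4^{-at}+\tau\bigr).
\]
\end{proposition}

See Appendix~\ref{app:track} for the proof.

\section{Second Term: Decay of the Free Energy}

A probability density $p$ on a Euclidean space satisfies the logarithmic Sobolev
inequality $\mathrm{LSI}(c)$ if
\[
\KL(\rho\|p)\le\frac1{2c}\int\norm{\nabla\log(\rho/p)}^2\rho\,\dd x
\]
for every probability density $\rho$ such that $\rho/p$ is positive and $C^1$.
We use two classical facts.
\begin{itemize}
\item[(BE)] If $p\propto e^{-V}$, where $V$ is real-valued and
$V-\frac c2\norm{\cdot}^2$ is convex for some $c>0$, then $p$ satisfies
$\mathrm{LSI}(c)$ \citep{BE85}. No smoothness of $V$ is needed
\citep[Section~3]{BL00}.
\item[(HS)] If $p$ satisfies $\mathrm{LSI}(c)$ and $0\le\psi\le\omega$, then the
density proportional to $e^{\psi}p$ satisfies $\mathrm{LSI}(ce^{-\omega})$
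\citep{HS87}.
\end{itemize}

\begin{lemma}\label{lem:lsi}
For every $N$, the measure $\pi_N$ satisfies $\mathrm{LSI}(\beta\Lambda)$.
\end{lemma}

The drift of $U$ differs from the Langevin drift $-\nabla\cL$ by at most
$M\norm{U_t-Y_n}$, which Proposition~\ref{prop:track} controls. The lemma then
forces the free energy to decay.

\begin{proposition}\label{prop:decay}
For all $t\ge0$,
\[
F(\rho_t)-F(\pi_N)\le C\bigl(e^{-\Lambda t}+\tau/\Lambda\bigr).
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:decay}.

\section{Third Term: Free Energy of the Gibbs Distribution}

Smoothness bounds $\cL$ by a quadratic function centered at its minimizer. By
\eqref{eq:free}, the third term thus reduces to a Gaussian integral, computed in
Appendix~\ref{app:gibbs}.

\begin{proposition}\label{prop:gibbs}
For every $N$,
\[
F(\pi_N)\le\min_{\cH_N}\cL+\frac{\pi}{2\beta}\sqrt{\frac{c_\mu M}{\lambda}}.
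\]
\end{proposition}

\section{Cost of the Galerkin Approximation and of Stochastic Gradients}

The bounds above are uniform in $N$, apart from $\min_{\cH_N}\cL$. The Galerkin
error is therefore only a difference between two minima.

\begin{proposition}\label{prop:galerkin}
For every $N$, $\ \min_{\cH_N}\cL\le\cL(\tilde x)+C\mu_{N+1}$.
\end{proposition}

This is also proved in Appendix~\ref{app:gibbs}. Stochastic gradients need no
separate statement. They enter only through one sum of martingale differences in
the proof of Proposition~\ref{prop:track}. Its second moment is at most
$B^2\eta/(2a)$, and it is absorbed by the time discretization error.

\section{Other Related Work}

The setting and the statements in Corollary~\ref{cor:orig} are due to
\citet{MSMS20}. \citet{S20} applied this dynamics to neural networks. Our tools
have earlier sources, and what we claim is their combination into a short proof.

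Apart from its Gaussian initial condition, the process \eqref{eq:U} is what
\citet{JK15} call the semilinear integrated counterpart of a numerical scheme.
They use it for weak error estimates on bounded time intervals. Differentiating
a relative entropy along a diffusion with frozen gradients is the method of
\citet{VW19}, who apply it to an interpolation of the algorithm itself. The free
energy as a Lyapunov function for Langevin dynamics is classical \citep{JKO98},
and was applied to algorithms by \citet{DMM19} and \citet{NWS22}, among others.
The quadratic bound behind Proposition~\ref{prop:gibbs} is the usual Laplace
estimate, used in $\mathbb{R}^d$ by \citet{RRT17}.

Dimension-free logarithmic Sobolev inequalities for Lipschitz perturbations are
known \citep{AS94,FMS23}, and we claim no novelty for Lemma~\ref{lem:lsi}. Our
proof is Miclo's trick \citep[see][Lemma~2.1]{BGMZ18}, with the sup-convolution
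of \citet{LL86} in place of Gaussian smoothing, which would bring in the
dimension.

\citet{FMZ22} obtain dimension-independent entropy bounds for convex losses, and
\citet{HDZZ24} extend them to targets that are not log-concave. Their algorithm
integrates the diffusion of the prior exactly, so it differs from
\eqref{eq:gld}. \citet{B22} gives total variation estimates for \eqref{eq:gld}
and for a modified scheme, when the Lipschitz constant of the nonlinearity is
small. \citet{NRRV26} pass directly from relative entropy to the excess loss of
the explicit Langevin algorithm in $\mathbb{R}^d$, with bounds that depend on
$d$.

\section*{Conclusion and Future Work}

The dimension-free guarantees for GLD and SGLD follow from a linear error
estimate, an entropy inequality and a Gaussian integral. The proof is not tied
to quadratic eigenvalue decay. If $\mu_k\le c_\mu(k+1)^{-p}$ with $p>1$, the
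integrals in \eqref{eq:tau} and \eqref{eq:logdet} become $O(\eta^{1-1/p})$ and
$O((M/\lambda)^{1/p})$, and Theorems~\ref{thm:gld} and~\ref{thm:sgld} hold with
these quantities in place of $\sqrt\eta$ and $\sqrt{M/\lambda}$, with constants
that also depend on $p$.

We bypass, and do not reprove, the intermediate results of \citet{MSMS20} on the
ergodicity of the discrete chain and on the weak error of its invariant law.
Those results matter for sampling, and it would be useful to have equally short
proofs of them.

\appendix

\section{Proof of Proposition~\ref{prop:track}}\label{app:track}

Write $|\xi|_2=(\E\norm{\xi}^2)^{1/2}$ for a random vector or scalar $\xi$. Let
$h_k=\min\{\eta,1/a_k\}$, so that $\sum_kh_k=\tau\le C$. The eigenvalues
$\sigma_k=(1+\eta a_k)^{-1}$ of $S$ satisfy
\begin{equation}\label{eq:geom}
\eta\sum_{j\ge1}\sigma_k^j=\frac1{a_k},\qquad
\eta\sum_{j\ge1}\sigma_k^{2j}=\frac1{a_k(2+\eta a_k)}.
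\end{equation}
The accumulated mini-batch noise is $R_n=\eta\sum_{j<n}S^{n-j}\zeta_j$. Its
terms are orthogonal in $L^2$, so
\begin{equation}\label{eq:R}
|R_n|_2^2\le\frac{B^2\eta}{a(2+\eta a)}\le\frac{B^2h_0}{a}\le C\tau .
\end{equation}

\paragraph{Step 1: $G:=\sup_n|b_n|_2\le C$.}
This is immediate in case (ii). In general, unrolling \eqref{eq:sgld} gives
\[
Y_n=S^nY_0-\eta\sum_{j<n}S^{n-j}b_j-R_n
+\sqrt{2\eta/\beta}\sum_{j<n}S^{n-j}P_N\varepsilon_j .
\]
By \eqref{eq:geom}, the last term has second moment at most
$\beta^{-1}\sum_k1/a_k\le C$, and therefore
$|Y_n|_2\le C+a^{-1}\max_{j<n}|b_j|_2$. By \eqref{eq:growth}, the numbers
$G_n=\max_{j\le n}|b_j|_2$ are finite and satisfy $G_n\le C+(m/a)G_n$. Since
$m<a$, the claim follows.

\paragraph{Step 2: increments of $U$.}
Write $U_t=Z_t-D_t$, where $Z$ is the stationary Ornstein--Uhlenbeck process
that solves \eqref{eq:U} without the gradients, and
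$D_t=\int_0^te^{-(t-r)A}b_{\lfloor r/\eta\rfloor}\dd r$. Let $0\le t-s\le\eta$
and $\theta=(1-e^{-a_k(t-s)})/a_k\le h_k$. Then
\[
|Z_t^{(k)}-Z_s^{(k)}|_2^2=\frac{2\theta}{\beta},\qquad
D_t^{(k)}-D_s^{(k)}=-a_k\theta D_s^{(k)}
+\int_s^te^{-a_k(t-r)}b^{(k)}_{\lfloor r/\eta\rfloor}\dd r .
\]
Minkowski's inequality gives $|D_s^{(k)}|_2\le G/a_k$, and then
$|D_t^{(k)}-D_s^{(k)}|_2\le2G\theta$. As $\beta\ge1$ and $h_k\le1/a$,
\begin{equation}\label{eq:incr}
|U_t^{(k)}-U_s^{(k)}|_2\le\sqrt{2h_k}+2Gh_k\le C\sqrt{h_k}
\qquad\text{whenever }|t-s|\le\eta .
\end{equation}

\paragraph{Step 3: the error recursion.}
Let $\Delta_n=\eta^{-1}\int_{n\eta}^{(n+1)\eta}(U_{(n+1)\eta}-U_t)\,\dd t$.
Integrating \eqref{eq:U} over one step gives
\[
(\Id+\eta A)U_{(n+1)\eta}
=U_{n\eta}-\eta b_n+\eta A\Delta_n+\sqrt{2\eta/\beta}\,P_N\varepsilon_n .
\]
Apply $S$, subtract \eqref{eq:sgld}, and use $\eta SA=\Id-S$. The gradient and
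the Gaussian noise cancel, so $d_n=U_{n\eta}-Y_n$ satisfies
$d_{n+1}=Sd_n+(\Id-S)\Delta_n+\eta S\zeta_n$. That is,
\[
d_n=S^nd_0+\sum_{j<n}(\Id-S)S^{n-1-j}\Delta_j+R_n .
\]
The $k$-th coordinate of the middle sum combines the $\Delta_j^{(k)}$ with
nonnegative weights $(1-\sigma_k)\sigma_k^{n-1-j}$, whose total is at most $1$.
By \eqref{eq:incr}, its $L^2$ norm is at most $C\sqrt{h_k}$. Squaring and
summing over $k$, the middle sum has second moment at most $C\tau$. So do $R_n$,
by \eqref{eq:R}, and $U_t-U_{n\eta}$, by \eqref{eq:incr}. Since $|d_0|_2\le C$,
\[
\E\norm{U_t-Y_n}^2\le C(\sigma_0^{2n}+\tau).
\]
If $a\eta\le1$, then $1+a\eta\ge2^{a\eta}$, so
$\sigma_0^{2n}\le4^{-a\eta n}\le4^{1-at}$. If $a\eta>1$, then
$\sigma_0^{2n}\le1=ah_0\le a\tau$. \qed

\section{Proofs of Lemma~\ref{lem:lsi} and Proposition~\ref{prop:decay}}
\label{app:decay}

\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
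In case (i), $\cL$ is $(a-M)$-strongly convex on $\cH_N$, and (BE) applies. In
case (ii), define
\[
\hat L(x)=\sup_{y\in\cH_N}\Bigl\{L(y)-\frac a4\norm{x-y}^2\Bigr\},
\qquad x\in\cH_N .
\]
Since $L$ is $B$-Lipschitz, $0\le\hat L-L\le\sup_{r\ge0}(Br-ar^2/4)=B^2/a$. The
function $\hat L+\frac a4\norm{\cdot}^2$ is a supremum of affine functions,
hence convex. Therefore $V(x)=\hat L(x)+\frac12\scal{x}{Ax}$ is $(a/2)$-strongly
convex, and the density proportional to $e^{-\beta V}$ satisfies
$\mathrm{LSI}(\beta a/2)$ by (BE). Now apply (HS) with $\psi=\beta(\hat L-L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Let $\Phi(t)=F(\rho_t)-F(\pi_N)=\beta^{-1}\KL(\rho_t\|\pi_N)$, and identify
measures with their densities. For $t\in[n\eta,(n+1)\eta]$, put
\begin{align*}
v_t(x)&=\beta^{-1}\nabla\log(\rho_t/\pi_N)(x)
=\beta^{-1}\nabla\log\rho_t(x)+Ax+\nabla L_N(x),\\
w_t(x)&=\E\bigl[\nabla L_N(Y_n)-\nabla L_N(U_t)\bigm|U_t=x\bigr].
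\end{align*}
Apply It\^o's formula to a test function of $U_t$ and condition on $U_t$. This
gives the Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_t\rho_t
=\operatorname{div}\bigl(\beta^{-1}\nabla\rho_t+\rho_tAx
+\rho_t\,\E[b_n\mid U_t=x]\bigr)
=\operatorname{div}\bigl(\rho_t(v_t+w_t)\bigr).
\end{equation}
Differentiating $\Phi$ and integrating by parts (both are justified below), we
get
\[
\Phi'(t)=-\int\scal{v_t}{v_t+w_t}\rho_t\,\dd x
\le-\frac12\int\norm{v_t}^2\rho_t\,\dd x+\frac12\int\norm{w_t}^2\rho_t\,\dd x .
\]
Lemma~\ref{lem:lsi} says that $\frac12\int\norm{v_t}^2\rho_t\ge\Lambda\Phi(t)$.
Jensen's inequality gives $\int\norm{w_t}^2\rho_t\le M^2\E\norm{U_t-Y_n}^2$.
Hence, by Proposition~\ref{prop:track},
\[
\Phi'(t)\le-\Lambda\Phi(t)+C(4^{-at}+\tau).
\]
Multiply by $e^{\Lambda t}$ and integrate over the successive intervals. Since
$\Lambda\le a$,
\[
\Phi(t)\le e^{-\Lambda t}\Bigl(\Phi(0)+C\int_0^\infty(e/4)^{as}\,\dd s\Bigr)
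+\frac{C\tau}{\Lambda},
\]
and the integral is a finite constant.

\smallskip\noindent\emph{Initial value.}
It remains to show that $\Phi(0)\le C$. Let $m'=(m+a)/2$, so that $m<m'<a$. By
\eqref{eq:growth},
$|L(x)-L(0)|\le B\norm{x}+\frac m2\norm{x}^2\le C+\frac{m'}2\norm{x}^2$. Since
$\rho_0=\nu$, \eqref{eq:free} gives
\[
\Phi(0)=\int(L-L(0))\,\dd\nu+\frac1\beta\log\int e^{-\beta(L-L(0))}\dd\nu
\le C+\frac1{2\beta}\sum_{k\le N}
\Bigl[\frac{m'}{a_k}-\log\Bigl(1-\frac{m'}{a_k}\Bigr)\Bigr]\le C .
\]

\smallskip\noindent\emph{Regularity.}
The bounds in this paragraph are qualitative and may depend on all parameters.
Write $U_t=e^{-tA}U_0+Q_t$. The process $Q$ is continuous. The pair $(Q_t,b_n)$
is independent of $U_0$ and, by \eqref{eq:growth}, has moments of all orders,
bounded on $[n\eta,(n+1)\eta]$. Let $\gamma_t$ be the density of the
nondegenerate Gaussian vector $e^{-tA}U_0$. Then
\[
\rho_t(x)=\E\,\gamma_t(x-Q_t),\qquad
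\rho_t(x)\,\E[b_n\mid U_t=x]=\E\bigl[b_n\gamma_t(x-Q_t)\bigr].
\]
On the closed time interval, these two functions and all their $x$-derivatives
are therefore continuous in $(t,x)$, and decay faster than any power of
$\norm{x}$, uniformly in $t$. Thus \eqref{eq:fp} holds pointwise, and
$\partial_t\rho_t$ decays in the same way. Jensen's inequality gives
$\log\rho_t(x)\ge\E\log\gamma_t(x-Q_t)$, so
$|\log(\rho_t/\pi_N)|=O(1+\norm{x}^2)$. Finally, $v_t\in L^2(\rho_t)$, because
$\nabla\log\rho_t(U_t)=\E[\nabla\log\gamma_t(e^{-tA}U_0)\mid U_t]$. These facts
show that $\Phi$ is $C^1$ on each closed interval $[n\eta,(n+1)\eta]$, and they
justify the differentiation under the integral and the integration by parts.
\end{proof}

\section{Proofs of Propositions~\ref{prop:gibbs} and~\ref{prop:galerkin}}
\label{app:gibbs}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Let $z$ minimize $\cL$ on $\cH_N$. The gradient of $\cL$ within $\cH_N$ vanishes
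at $z$, so $\cL(z+y)\le\cL(z)+\frac12\scal{y}{(A+M\Id)y}$ for $y\in\cH_N$. Hence
\[
\int e^{-\beta L}\dd\nu
=\frac{\int e^{-\beta\cL(z+y)}\dd y}{\int e^{-\beta\scal{y}{Ay}/2}\dd y}
\ge e^{-\beta\cL(z)}\prod_{k\le N}(1+M/a_k)^{-1/2}.
\]
Conclude with \eqref{eq:free} and \eqref{eq:logdet}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:galerkin}]
Let $g=\nabla L(\tilde x)$. Optimality of $\tilde x$ in the direction $f_k$
reads $a_k\tilde x^{(k)}=-g^{(k)}$. Hence $\norm{\tilde x}\le\norm{g}/a$ and
$\norm{\tilde x-P_N\tilde x}\le\norm{g}/a_{N+1}$. The first inequality and
\eqref{eq:growth} give $\norm{g}\le C$. Since $P_N$ does not increase the RKHS
norm,
\[
\cL(P_N\tilde x)-\cL(\tilde x)\le L(P_N\tilde x)-L(\tilde x)
\le\frac{\norm{g}^2}{a_{N+1}}+\frac{M\norm{g}^2}{2a_{N+1}^2}
\le C\mu_{N+1}.\qedhere
\]
\end{proof}

\section{Proof of the main result: Theorems~\ref{thm:gld}
and~\ref{thm:sgld}, and Corollary~\ref{cor:orig}}\label{app:main}

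\begin{proof}[Proof of Theorem~\ref{thm:sgld}]
Insert Propositions~\ref{prop:track}, \ref{prop:decay}, \ref{prop:gibbs}
and~\ref{prop:galerkin} into \eqref{eq:decomp}. Since $\Lambda\le a$, we have
$4^{-a\eta n}\le e^{-\Lambda\eta n}$ and $\tau\le a\tau/\Lambda$. Therefore
\[
\E L(Y_n^N)-L(x^*)\le2\bigl(\cL(\tilde x)-L(x^*)\bigr)
+\frac\pi\beta\sqrt{\frac{c_\mu M}{\lambda}}
+C\Bigl(e^{-\Lambda\eta n}+\frac\tau\Lambda+\mu_{N+1}\Bigr),
\]
and $\tau\le C\sqrt\eta$ by \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gld}]
Take $\zeta_n=0$. Since $\sum_k\sigma_k^2<\infty$, each $S\varepsilon_n$ lies in
$\cH$ almost surely. The projections $P_N$ converge strongly to the identity and
$\nabla L$ is continuous, so induction on $n$ gives $Y_n^N\to X_n$ almost surely
as $N\to\infty$. Apply Fatou's lemma to $L(Y_n^N)-L(x^*)\ge0$, and use
Theorem~\ref{thm:sgld}.
\end{proof}

\paragraph{Kernels of finite rank.}
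Suppose that $\mu_k=0$ for large $k$, with $Sf_k=0$ for those $k$. Apply the
theorems to the eigenvalues $\max\{\mu_k,\epsilon(k+1)^{-2}\}$, where
$0<\epsilon\le\mu_0$. The constants are unchanged and $\min\cL$ does not
increase. As $\epsilon\to0$ the iterates converge almost surely, so Fatou's
lemma gives the same bounds.

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
If $\beta<1$, then $\Theta_n\ge1$. If $\beta\ge1$ and $\eta>1$, then
$\Theta_n\ge1/\Lambda_0^*\ge1/a$. In both situations the claims are trivial once
$C\ge\max\{1,a\}$. Otherwise $\hat c_\beta\ge1$ and
$\sqrt\eta\le\eta^{1/2-\kappa}$, so $\Gamma_n\le C\Theta_n$ term by term.
Moreover, $\mu_{N+1}\le\max\{1,\mu_0\}\,\mu_{N+1}^{1/2-\kappa}$ and
$1\le a\hat c_\beta/\Lambda_0^*$. Markov's inequality finishes the proof.
\end{proof}

\paragraph{Comparison with the original spectral gaps.}
This comparison is not used in any proof above. In case (i), Proposition~14 of
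\citet{MSMS20} has $\Lambda_\eta^*=(a-M)/(1+\eta a)\le\Lambda$. In case (ii), it
has $\Lambda_\eta^*\le\frac a2\delta_0$, where $\delta_0$ is the minorization
constant constructed in their Appendix~F (and called $\delta$ there). By its
definition, $\delta_0\le\exp(-\beta B^2-\beta R^2)$ for a radius $R\ge B/a$.
Since $1+a^{-2}\ge1/a$, we get
$\Lambda_\eta^*\le\frac a2e^{-\beta B^2/a}=\Lambda$. In both cases the
inequality passes to $\Lambda_0^*=\lim_{\eta\to0}\Lambda_\eta^*$.

\end{document}
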